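\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\CPP}{\mathbb{CPP}}
\newcommand{\DNN}{\mathbb{DNN}}
\newcommand{\Ieq}{I_{\rm eq}}
\newcommand{\Iin}{I_{\rm ineq}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{\Large A product formula and a chain of inequalities prove the exactness of doubly nonnegative relaxations with block-clique graph structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Kim, Kojima and Toh showed that a quadratic optimization problem (QOP) has the same optimal value as its doubly nonnegative relaxation when it is assembled, along a block-clique graph, from certain small nonconvex QOPs, convex QOPs and linear programs. We give a short, self-contained proof. One Kronecker product formula joins all the cliques at once, in the same way for rank-one, completely positive and doubly nonnegative matrices. One chain of inequalities, valid at every feasible point, then identifies the optimal value. The proof uses no clique trees, quotes no matrix completion theorem and needs no optimal solutions. As a result, the assumption that optimal solutions exist is weakened to boundedness from below.
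\end{abstract}

\section{Introduction}

Many nonconvex quadratic optimization problems (QOPs) can be rewritten exactly as completely positive programming (CPP) problems \cite{AKKT,Burer}. These are intractable in general, so one solves their doubly nonnegative (DNN) relaxations instead, and it is natural to ask when nothing is lost. Kim, Kojima and Toh \cite{KKT} found such a class among the QOPs whose sparsity is described by a block-clique graph. Our aim is to simplify the proof of their theorem.

We use their conic model. Let $\Gamma^n=\{xx^T:x\in\R^n_+\}$, let $\CPP^n$ be its convex hull, and let $\DNN^n$ be the cone of positive semidefinite matrices with nonnegative entries. For symmetric matrices $Q^p$ and $\K\in\{\Gamma,\CPP,\DNN\}$, consider
\[
\mbox{COP}(\K):\quad
\zeta(\K)=\inf\left\{\ip{Q^0}{X}:
\begin{array}{l}
X\in\K^n,\ X_{11}=1,\\
\ip{Q^p}{X}=0\ (p\in\Ieq),\\
\ip{Q^p}{X}\le 0\ (p\in\Iin)
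\end{array}\right\},
\]
where $\ip{Q}{X}=\sum_{i,j}Q_{ij}X_{ij}$. Then COP$(\Gamma)$ is a QOP in nonnegative variables, and
\begin{equation}\label{eq:order}
\zeta(\DNN)\le\zeta(\CPP)\le\zeta(\Gamma).
\end{equation}

Suppose that the objective is supported on a block-clique graph and each constraint on one of its maximal cliques. A recursion then attaches a subproblem to each maximal clique. The main theorem of \cite{KKT} says that equality holds in \eqref{eq:order} if it holds for every subproblem. This is the case when each subproblem is a convex QOP, a linear program (LP), or a suitable QOP in at most four variables with linear equality and complementarity constraints. The proof in \cite{KKT} has the following parts.
\begin{itemize}
\item[(a)] Clique trees, maximum weight spanning trees and their intersection properties \cite{BP}.
\item[(b)] The CPP and DNN completion theorem of Drew and Johnson \cite{DJ}, and a separate induction for $\Gamma$.
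\item[(c)] An induction that carries optimal solutions through a sequence of reduced problems and parametric subproblems.
\item[(d)] Results on a single clique: $\CPP^4=\DNN^4$ \cite{MM}, the CPP reformulation of \cite{AKKT,Burer}, and the DNN reformulation of convex QOPs.
\end{itemize}
We replace (a) and (b) by the single formula \eqref{eq:product}. It needs no ordering of the cliques and no distinction among the three cones. Its only combinatorial input is that the graph can be collapsed onto any maximal clique. We replace (c) by the pointwise chain \eqref{eq:chain}, which also covers subproblems that are infeasible, unbounded or have no minimizer. The results in (d) are known, and we prove each in a few lines so that nothing is left to a citation.

Several ideas come from earlier work. The recursion, and the use of homogeneity to rescale a clique, are due to \cite{KKT}. For two cliques sharing a node $k$ with $X_{kk}>0$, formula \eqref{eq:product} gives the familiar completion $X_{ij}=X_{ik}X_{kj}/X_{kk}$. This is Bo\.zejko's Markov product of kernels \cite{Boz}; see \cite{MO} for related kernels on block graphs. To our knowledge, \cite{DJ} also joins two cliques at a time in this way, and Kronecker products of Gram vectors are a standard proof of Schur's product theorem. What we add is the closed form for all cliques and all three cones.

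We know of no other proof of the main theorem. Kojima, Kim and Arima \cite{KKA} recently proved a local-to-global theorem for semidefinite relaxations. It relies on chordal completion theorems and assumes exactness of subproblems in which all shared entries are fixed at their optimal values, which is a different hypothesis. Gabl \cite{Gabl1,Gabl2} studied CPP completion and sparse reformulations beyond block-clique graphs.

Section 2 contains the product formula and the results (d). Section 3 treats aggregated sparsity and recovers Theorem 3.1 of \cite{KKT}. Section 4 treats correlative sparsity. It recovers Theorems 4.2, 4.5 and 4.6 of \cite{KKT}, and ends with the main theorem, Theorem~\ref{th:main}. Two examples follow in Section 5, and Section 6 has closing comments.

\section{Preliminaries}

\subsection{Notation and symbols}

Let $N=\{1,\ldots,n\}$. For $C\subset N$, we write $X_C$ for the principal submatrix of $X$ indexed by $C$, and $\K^C$ for the cone of type $\K$ on this index set. Call a family of vectors $u_i\in\R^d$ $(i\in C)$
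\begin{itemize}
\item a \emph{$\Gamma$-family} if $d=1$ and all $u_i\ge0$;
\item a \emph{$\CPP$-family} if all $u_i\in\R^d_+$;
\item a \emph{$\DNN$-family} if all $u_i^Tu_j\ge0$.
\end{itemize}
Then $\K^C$ is the set of Gram matrices $(u_i^Tu_j)$ of $\K$-families. A $\K$-family remains one when members are omitted, repeated or multiplied by nonnegative numbers. The memberwise Kronecker product of two $\K$-families is also a $\K$-family; recall that $(a\otimes b)^T(c\otimes d)=(a^Tc)(b^Td)$.

The recursion of Section 4 may produce infinite coefficients. In Sections 2 and 3 we therefore allow the diagonal entries of $Q^0$ to be $\pm\infty$. We set $0\cdot(\pm\infty)=0$ and $\inf\emptyset=+\infty$, and a sum with a term $+\infty$ equals $+\infty$. With these rules, addition is monotone, and $X\mapsto\ip{Q^0}{X}$ is additive and positively homogeneous on positive semidefinite matrices.

\subsection{Block-clique graphs}

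A graph $G$ on $N$ is \emph{block-clique} if every cycle of length at least $4$ has a chord and distinct maximal cliques share at most one node. We denote its maximal cliques by $C_1,\ldots,C_\ell$, and put $F=\bigcup_r (C_r\times C_r)$.

\begin{lemma}\label{le:map}
For each $r$ there is a map $\pi_r:N\to C_r$ that fixes every node of $C_r$ and is constant on every other maximal clique.
\end{lemma}

\begin{proof}
Delete the edges inside $C_r$. We claim that no remaining path joins two distinct nodes of $C_r$. Otherwise, take a shortest such path. Its inner nodes lie outside $C_r$, and the deleted edge between its ends closes it to a cycle of $G$. A chord would shorten the path, so this cycle is a triangle. A maximal clique containing the triangle differs from $C_r$ and shares two nodes with it, a contradiction.

Now send each component of the remaining graph to its node in $C_r$, or to an arbitrary node of $C_r$ if it has none. Every other maximal clique has kept all its edges, so it lies in one component.
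\end{proof}

\subsection{Matrix completion}

For $\CPP$ and $\DNN$, the next statement is the sufficiency part of the theorem in \cite{DJ}.

\begin{lemma}\label{le:product}
Let $G$ be block-clique, and let $X_{ij}$ $((i,j)\in F)$ satisfy $X_{C_r}\in\K^{C_r}$ for all $r$. Then some matrix in $\K^n$ has these entries.
\end{lemma}

\begin{proof}
Write $X_{C_r}$ as the Gram matrix of $\sqrt{X_{ii}}\,w^r_i$ $(i\in C_r)$, where the $w^r_i$ form a $\K$-family of unit vectors. (Normalize any $\K$-family for $X_{C_r}$, giving each zero member the direction of a nonzero one. If $X_{C_r}=O$, take $w^r_i=1$.) The vectors
\begin{equation}\label{eq:product}
u_i=\sqrt{X_{ii}}\;w^1_{\pi_1(i)}\otimes\cdots\otimes w^\ell_{\pi_\ell(i)}\qquad(i\in N)
\end{equation}
form a $\K$-family. If $i,j\in C_r$, then $u_i$ and $u_j$ have the same unit vector in every factor except the $r$th. Hence $u_i^Tu_j=\sqrt{X_{ii}X_{jj}}\,(w^r_i)^Tw^r_j=X_{ij}$.
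\end{proof}

\subsection{Known results on CPP and DNN relaxations}

The first result is due to Maxfield and Minc \cite{MM}. We prove it by the standard count of zeros in an extreme DNN matrix; see \cite{HL}.

\begin{lemma}\label{le:four}
$\CPP^n=\DNN^n$ for $n\le4$.
\end{lemma}

\begin{proof}
Padding with zeros, we may take $n=4$. The cone $\DNN^4$ is closed, convex and pointed, so it suffices to treat a matrix $X$ spanning an extreme ray. Write $X=UU^T$, where $U$ is $4\times d$ of rank $d$.

Suppose $d\ge3$. The matrices $Z=UHU^T$ with $H$ symmetric form a space of dimension at least $6$. If such a $Z$ vanishes at all off-diagonal zeros of $X$, then $X\pm\epsilon Z\in\DNN^4$ for small $\epsilon>0$, so $Z$ is a multiple of $X$. Hence $X$ has at least five zeros among its six entries above the diagonal. It is then a direct sum of DNN blocks of order at most $2$. By extremality only one block is nonzero, contradicting $d\ge3$.

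Thus the nonzero rows of $U$ are plane vectors with pairwise angles at most $\pi/2$. They lie in a half-plane, and the two outermost ones enclose an angle of at most $\pi/2$. A rotation moves all rows into $\R^2_+$, so $X\in\CPP^4$.
\end{proof}

We next consider two conditions on COP$(\K)$.
\begin{itemize}
\item[(A)] $\Iin=\emptyset$, and $z^TQ^pz\ge0$ for all $z\in\R^n_+$ and $p\in\Ieq$. Moreover, $\ip{Q^0}{zz^T}\ge0$ whenever $z\in\R^n_+$, $z_1=0$ and $z^TQ^pz=0$ $(p\in\Ieq)$.
\item[(B)] $Q^p$ is positive semidefinite for $p\in\Ieq$. For $p\in\{0\}\cup\Iin$, we have $\ip{Q^p}{Z}\ge0$ for all positive semidefinite $Z$ with $Z_{11}=0$.
\end{itemize}
Condition (A) follows from the hypotheses of \cite[Lemma 2.3]{KKT}. It admits linear equations, written as $\|Ax\|^2=0$, and complementarity constraints $x_ix_j=0$, hence also binary constraints. Condition (B) describes convex QOPs: for a real matrix $Q^p$, its second part says that $Q^p_{N\setminus\{1\}}$ is positive semidefinite. Both arguments below are standard; see \cite{AKKT,Burer} and \cite[Lemma 2.5]{KKT}.

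\begin{lemma}\label{le:local}
Under {\rm(A)}, $\zeta(\Gamma)=\zeta(\CPP)$. Under {\rm(B)}, $\zeta(\Gamma)=\zeta(\CPP)=\zeta(\DNN)$.
\end{lemma}

\begin{proof}
Assume (A), and write a feasible $X$ of COP$(\CPP)$ as a sum of terms $zz^T$ with $z\in\R^n_+$. For $p\in\Ieq$ the numbers $z^TQ^pz$ are nonnegative with sum $0$, so they all vanish. A term with $z_1=0$ has nonnegative objective value. A term with $z_1>0$ has objective value at least $z_1^2\zeta(\Gamma)$, since $zz^T/z_1^2$ is feasible. The weights $z_1^2$ add up to $X_{11}=1$, so $\ip{Q^0}{X}\ge\zeta(\Gamma)$.

Assume (B), and let $x$ be the first column of a feasible $X$ of COP$(\DNN)$. Then $x\ge0$, $x_1=1$, and the Schur complement $Z=X-xx^T$ is positive semidefinite with $Z_{11}=0$. Hence $\ip{Q^p}{xx^T}\le\ip{Q^p}{X}$ for every $p$. For $p\in\Ieq$ the left side is also nonnegative. So $xx^T$ is feasible, and $\ip{Q^0}{X}\ge\zeta(\Gamma)$.

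In both cases \eqref{eq:order} gives the reverse inequality.
\end{proof}

\section{Aggregated sparsity with block-clique structure}

A block-clique graph $G$, connected or not, \emph{represents the aggregated sparsity} of COP$(\K)$ if all $Q^p$ vanish outside $F$. In this case, let $\eta(\K)$ be the optimal value of the \emph{clique-wise problem}, in which $X\in\K^n$ is replaced by $X_{C_r}\in\K^{C_r}$ $(r=1,\ldots,\ell)$.

\begin{theorem}\label{th:agg}
Let a block-clique graph represent the aggregated sparsity of {\rm COP}$(\K)$.
\begin{itemize}
\item[\rm(i)] $\eta(\K)=\zeta(\K)$ for each $\K\in\{\Gamma,\CPP,\DNN\}$.
\item[\rm(ii)] If all $|C_r|\le4$, then the clique-wise problems for $\CPP$ and $\DNN$ are identical, and $\zeta(\CPP)=\zeta(\DNN)$.
\item[\rm(iii)] If all $|C_r|\le4$ and {\rm(A)} holds, then $\zeta(\Gamma)=\zeta(\CPP)=\zeta(\DNN)$.
\item[\rm(iv)] If all $Q^p$ are diagonal, then $\zeta(\Gamma)=\zeta(\CPP)=\zeta(\DNN)$.
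\end{itemize}
\end{theorem}

\begin{proof}
The objective and the linear constraints involve only entries in $F$, and $X\in\K^n$ implies $X_{C_r}\in\K^{C_r}$. So Lemma~\ref{le:product} gives (i). Then Lemma~\ref{le:four} gives (ii), and Lemma~\ref{le:local} gives (iii). For (iv), apply (i) to the graph without edges, and note that $\Gamma^1=\CPP^1=\DNN^1=\R_+$.
\end{proof}

\section{Correlative sparsity with block-clique structure}

In this section the data are real and $G$ is a connected block-clique graph. We assume that $Q^0$ vanishes outside $F$. We also assume that each constraint $p\in\Ieq\cup\Iin$ is assigned to a clique $C_r$ such that $Q^p$ vanishes outside $C_r\times C_r$. Let $\Psi_r(\K)$ be the set of $Y\in\K^{C_r}$ that satisfy the constraints assigned to $C_r$. It contains $O$ and is closed under multiplication by nonnegative numbers.

Since $G$ is connected, we can number the cliques so that $1\in C_1$ and each later clique meets an earlier one. For $r\ge2$, the map $\pi_r$ is then constant on $C_1\cup\cdots\cup C_{r-1}$. It also fixes each node of $C_r$, so
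\begin{equation}\label{eq:pivot}
(C_1\cup\cdots\cup C_{r-1})\cap C_r=\{k_r\}
\end{equation}
for a single node $k_r$. Put $k_1=1$.

\subsection{The subproblems and a chain of inequalities}

Fix $\K$ and let $Q^{0,\ell}=Q^0$. For $r=\ell,\ldots,1$, define the $r$th \emph{subproblem}
\begin{equation}\label{eq:sub}
v_r=v_r(\K)=\inf\left\{\ip{Q^{0,r}_{C_r}}{Y}:Y\in\Psi_r(\K),\ Y_{k_rk_r}=1\right\},
\end{equation}
and obtain $Q^{0,r-1}$ from $Q^{0,r}$ by overwriting the $(k_r,k_r)$ entry with $v_r$. This is the recursion of \cite{KKT}, where $v_r$ is denoted by $\tilde\eta'_r(\K^{C_r})$. (There, the infimum of the other terms of \eqref{eq:sub} is added to the entry, with the same result.)

Let $F_0=\{(1,1)\}$ and $F_r=F_{r-1}\cup(C_r\times C_r)$. Call an array $X$, defined at least on $F_r$, \emph{$r$-feasible} if $X_{11}=1$ and $X_{C_q}\in\Psi_q(\K)$ for $1\le q\le r$. For such $X$, put
\[
f_r(X)=\sum_{(i,j)\in F_r}Q^{0,r}_{ij}X_{ij}.
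\]
Then $f_0(X)=v_1$, and by Lemma~\ref{le:product}, $\zeta(\K)$ is the infimum of $f_\ell$ over the $\ell$-feasible arrays. By \eqref{eq:pivot}, consecutive functions differ in just one term:
\begin{equation}\label{eq:link}
f_r(X)=a+\ip{Q^{0,r}_{C_r}}{X_{C_r}},\qquad f_{r-1}(X)=a+\lambda v_r.
\end{equation}
Here $\lambda=X_{k_rk_r}$, and $a$ is the sum over $F_{r-1}\setminus\{(k_r,k_r)\}$, which involves no entry of $X_{C_r}$.

\begin{theorem}\label{th:chain}
If $\zeta(\K)>-\infty$, then $\zeta(\K)=v_1(\K)$, and every $r$-feasible $X$ satisfies
\begin{equation}\label{eq:chain}
v_1=f_0(X)\le f_1(X)\le\cdots\le f_r(X).
\end{equation}
\end{theorem}

\begin{proof}
\emph{No $f_r$ takes a value below $\zeta(\K)$.} This is known for $f_\ell$. Let $X$ be $(r-1)$-feasible with $f_{r-1}(X)<c\in\R$. If $\lambda=0$, put $X_{C_r}=O$. Otherwise $a,v_r<+\infty$, and we put $X_{C_r}=\lambda Y$ with $Y$ far enough along a minimizing sequence of \eqref{eq:sub}. By \eqref{eq:link}, we get an $r$-feasible array with $f_r<c$. Continuing up to $\ell$ gives $\zeta(\K)<c$, which proves the claim. In particular, $\zeta(\K)\le v_1$.

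\emph{Every $r$-feasible $X$ has $f_{r-1}(X)\le f_r(X)$.} If $\lambda>0$, this follows from \eqref{eq:link}, since $X_{C_r}/\lambda$ is feasible for \eqref{eq:sub}. If $\lambda=0$ and the inequality fails, then $a$ is finite and $\ip{Q^{0,r}_{C_r}}{X_{C_r}}<0$. Multiplying $X_{C_r}$ by $t\to\infty$ keeps $X$ $r$-feasible and drives $f_r$ to $-\infty$, contrary to the first claim.

This proves \eqref{eq:chain}. Taking $r=\ell$ and the infimum over $X$ gives $v_1\le\zeta(\K)$.
\end{proof}

If $X$ is optimal for COP$(\K)$, the two ends of the full chain agree. Hence $X$ minimizes every $f_r$, with value $\zeta(\K)$. This is Theorem 4.2 of \cite{KKT}, whose $r$th reduced problem is the minimization of $f_r$.

\subsection{Equivalence of COP$(\K_1)$ and COP$(\K_2)$}

Theorem 4.5 of \cite{KKT} is the next statement under the stronger assumption that both problems have optimal solutions.

\begin{theorem}\label{th:two}
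Let $\K_1,\K_2\in\{\Gamma,\CPP,\DNN\}$ with $\zeta(\K_1),\zeta(\K_2)>-\infty$. If $v_r(\K_1)=v_r(\K_2)$ for all $r$, then $\zeta(\K_1)=\zeta(\K_2)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:chain}, $\zeta(\K_1)=v_1(\K_1)=v_1(\K_2)=\zeta(\K_2)$.
\end{proof}

\subsection{Equivalence of the subproblems, and the main theorem}

Subproblem \eqref{eq:sub} is itself of the form COP$(\K)$, on the index set $C_r$ and with $k_r$ in the role of $1$. Conditions (A) and (B) are read accordingly.

\begin{theorem}\label{th:sub}
Fix $r$, and use the same matrix $Q^{0,r}$ in \eqref{eq:sub} for all three cones.
\begin{itemize}
\item[\rm(i)] If the aggregated sparsity of \eqref{eq:sub} is represented by a block-clique graph on $C_r$ whose cliques have at most $4$ nodes, then $v_r(\CPP)=v_r(\DNN)$.
\item[\rm(ii)] If \eqref{eq:sub} satisfies {\rm(A)}, then $v_r(\Gamma)=v_r(\CPP)$.
\end{itemize}
All three values agree in each of the following cases:
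\begin{itemize}
\item[\rm(iii)] the hypotheses of both {\rm(i)} and {\rm(ii)} hold;
\item[\rm(iv)] \eqref{eq:sub} satisfies {\rm(B)};
\item[\rm(v)] all data matrices of \eqref{eq:sub} are diagonal, so that it is an LP in the $Y_{ii}$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:agg} to \eqref{eq:sub} for (i), (iii) and (v), and Lemma~\ref{le:local} for (ii) and (iv).
\end{proof}

\begin{theorem}[Main theorem]\label{th:main}
Assume that $\zeta(\DNN)>-\infty$, and that each subproblem of the recursion for $\DNN$ falls under {\rm(iii)}, {\rm(iv)} or {\rm(v)} of Theorem~\ref{th:sub}. Then
\[
\zeta(\Gamma)=\zeta(\CPP)=\zeta(\DNN).
\]
\end{theorem}

\begin{proof}
The three recursions start from the same matrix $Q^0$. If they share $Q^{0,r}$, then they share $v_r$ by Theorem~\ref{th:sub}, and hence $Q^{0,r-1}$. So they share every $v_r$. By \eqref{eq:order}, all three problems are bounded below, and Theorem~\ref{th:two} applies.
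\end{proof}

\begin{remark}\label{re:sum}
If all $v_r$ are finite, we may subtract the equations \eqref{eq:link} and sum over $r$. For feasible $X$ this gives
\begin{equation}\label{eq:sum}
\ip{Q^0}{X}=v_1+\sum_{r=1}^{\ell}\left(\ip{Q^{0,r}_{C_r}}{X_{C_r}}-v_rX_{k_rk_r}\right).
\end{equation}
For $\K=\DNN$, each summand is then nonnegative without any further assumption. This is clear if $X_{k_rk_r}>0$. If $X_{k_rk_r}=0$ and the summand were negative, adding large multiples of $X_{C_r}$ to a feasible point of \eqref{eq:sub} would give $v_r=-\infty$. So $\zeta(\DNN)>-\infty$ is automatic when all $v_r(\DNN)$ are finite. Identity \eqref{eq:sum} is a constrained analogue of Shaked-Monderer's splitting of a copositive matrix at a cut node \cite[Lemma 3.10]{SM}.
\end{remark}

\section{Examples of QOPs}

\subsection{A nonconvex QOP with linear constraints}

Let $C_1=\{1,2,3\}$ and $C_2=\{3,4,5\}$. Minimize $x_2^2+2x_3^2-x_4^2-x_5^2$ subject to $x\ge0$, $x_1=1$ and
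\[
(x_2+x_3-x_1)^2=0,\qquad (x_4+x_5-x_3)^2=0.
\]
Both subproblems fall under case (iii), with $v_2=1$ and $v_1=1/2$. The Gram vectors of a feasible $X\in\DNN^5$ satisfy $u_1=u_2+u_3$ and $u_3=u_4+u_5$, so \eqref{eq:sum} becomes
\[
\ip{Q^0}{X}=\tfrac12+\tfrac12\|u_2-u_3\|^2+2X_{45}\ge\tfrac12.
\]
Equality holds at $X=xx^T$ with $x=(1,\frac12,\frac12,\frac12,0)^T$.

\subsection{A QOP with an unbounded relaxation}

Let $C_1=\{1,2\}$ and $C_2=\{2,3,4\}$. Minimize $-X_{33}$ under the constraints $X_{22}=0$, $X_{34}=0$ and $X_{33}=X_{44}$, all assigned to $C_2$. For each of the three cones, $v_2=+\infty$ and $v_1=0$. We have $\zeta(\Gamma)=0$, but the feasible matrices ${\rm diag}(1,0,t,t)$, $t\ge0$, show that $\zeta(\CPP)=-\infty$. Thus Theorem~\ref{th:two} needs boundedness for both cones.

\section{Concluding remarks}

The passage from the subproblems to the whole problem used little about either the graph or the cones. Of the graph it used connectedness and the maps $\pi_r$. Of the cones it used the closure properties of $\K$-families in Section 2.1. Lemma~\ref{le:product} and Theorem~\ref{th:chain} therefore hold, with the same proofs, for the positive semidefinite cone and for $\{xx^T:x\in\R^n\}$. The bound $4$ on the clique size entered only through Lemma~\ref{le:four}, and any other subproblem with an exact DNN relaxation may be added to the list in Theorem~\ref{th:main}.

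\end{document}
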